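\documentclass[aps,reprint,amssymb,prx]{revtex4-2}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Exact information propagation in nonlinear random networks\\ with many separated timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Timescale separation factorizes the stationary probability of a multilayer network, but the resulting information has been computed exactly mainly for linear or small systems. We compute it for a large nonlinear recurrent network with independent Gaussian couplings, additive noise, and an activation function in a class that includes $\tanh$. We first separate the timescales infinitely, and then let each layer hold a vanishing fraction of the nodes. In this limit, for every coupling strength and every positive noise, we prove a formula for the information per node that a typical layer shares with the layers above any slower timescale. The formula is determined by one linear Volterra equation. As the noise strength $D$ vanishes, the total information per node stays bounded below the critical coupling, grows as $\frac12\ln\ln(1/D)$ at it, and grows as $\frac12\ln(1/D)$ above it. In the last regime, May's stability parameter of the averaged Jacobian tends to its marginal value over a whole interval of timescales, without any tuning. At strong coupling the solution has a universal closed form.
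\end{abstract}

\maketitle

\section{Introduction}
\noindent Neural, biochemical and ecological networks combine many timescales, recurrent interactions and saturating responses. Nicoletti and Busiello described the first two features with multilayer networks whose layers are timescales \cite{NB1,NB2}. For Gaussian processes, they found that slow layers generate information in fast ones, that fast layers relay it, and that information grows when a slow random layer approaches instability \cite{NB1}. They left open the effect of nonlinearity, singling out recurrent neural networks, and the connection between information and critical-like dynamics. The two questions are related, since a linear process has no stationary state once it is unstable, whereas a saturating network always has one.

The factorization of the multilayer probability was later extended to nonlinear dynamics by a formal expansion \cite{NB3}, and mutual information rates were studied in Ref.~\cite{RNB}. For large random recurrent networks, the standard tool is dynamical mean-field theory \cite{SCS,SGH}, which has rigorous versions on finite time intervals \cite{BAG}. It gives correlation functions, but not the entropy of the stationary state at fixed couplings. Entropy formulas for wide random networks are known in feedforward architectures \cite{Gabrie}. To our knowledge, none has been proved for the stationary state of a nonlinear recurrent network with asymmetric couplings of arbitrary strength.

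In this work, we obtain such a formula when the network has many thin layers with infinitely separated timescales. We first prove that the factorized probability is the limit of the true stationary one. We then compute its entropy, and the information between each layer and the slower ones, at every coupling strength and positive noise. This includes the couplings at which the noiseless single-timescale network is chaotic \cite{SCS}. For such couplings and weak noise, we find that the edge of stability, as measured by May's parameter, widens into an interval of timescales.

Some ingredients have precedents. Averaging over fast variables is classical \cite{PS}, and convergence to a nested stationary measure was proved for gradient dynamics in Ref.~\cite{AMM}. Hierarchies of timescales, and their link with marginality, are familiar from mean-field spin glasses \cite{Somp,CKM}. Our proof adapts the martingale argument behind the pinning lemma \cite{Montanari} and the decoupling fields of forward-backward stochastic equations \cite{MPY}. Its main new step is to integrate out the couplings one layer at a time, from the slowest to the fastest, which needs no stability or weak-coupling assumption.

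\section{Methods}
\subsection{Nonlinear processes on multilayer networks}
\noindent We divide $M$ nodes into $N$ layers with sizes $M_\mu$ and timescales $\tau_1<\dots<\tau_N$. The state $x_\mu\in\mathbb R^{M_\mu}$ of layer $\mu$ obeys
\begin{equation}\label{eq:model}
\tau_\mu\dot x_\mu=-x_\mu+A_\mu\phi(x)+\sqrt{2D\tau_\mu}\,\xi_\mu(t),
\end{equation}
where $D>0$ and the $\xi_\mu$ are independent white noises. The $M\times M$ matrix $A$ has independent $\mathcal N(0,\sigma^2/M)$ entries with $\sigma>0$, and $A_\mu$ is the block of rows belonging to layer $\mu$. Thus all pairs of layers interact in both directions. The division into layers does not depend on $A$. Greek indices label layers and Latin indices $i$ label nodes.

The activation $\phi$ acts on each node. We assume throughout that it is odd, nondecreasing and smooth with bounded derivatives, that $\phi(\pm\infty)=\pm1$, and that
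\begin{equation}\label{eq:phi}
\phi'(x)=\int e^{i\omega x}\,\Lambda(d\omega)
\end{equation}
for a probability measure $\Lambda$. Both $\tanh x$ and $\mathrm{erf}(\sqrt\pi x/2)$ qualify. Since $\phi'(0)=1$, the linearized single-timescale network has its edge of stability at $\sigma=1$.

The rank of a layer and the largest layer fraction are
\begin{equation*}
s_\mu=\frac{M_1+\dots+M_\mu}{M},\qquad \varepsilon=\max_\mu\frac{M_\mu}{M},
\end{equation*}
with $s_0=0$. We study the limit $\varepsilon\to0$. It includes networks with one node per layer, and networks whose number of equal layers diverges arbitrarily slowly with $M$.

\subsection{Mutual information across timescales}
\noindent We write $x_{>\nu}$ for the state of all layers slower than $\nu$. For $\mu\le\nu$ and fixed couplings, we consider
\begin{equation}
I_{\mu,>\nu}=H(x_\mu)-H(x_\mu|x_{>\nu}),
\end{equation}
where $H$ is the entropy in nats. The total information between the layers is
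\begin{equation}
I_{\rm tot}=\sum_\mu H(x_\mu)-H(x)=\sum_\mu I_{\mu,>\mu}.
\end{equation}
These quantities are functions of $A$. The symbol $\E$ averages over both the couplings and the state.

\subsection{Timescale separation}
\noindent Following Refs.~\cite{NB1,NB3}, we build
\begin{equation}\label{eq:fact}
p(x)=\prod_{\mu=1}^Np_\mu(x_\mu|x_{>\mu})
\end{equation}
from the fastest layer up. Let $\F_\mu$ denote knowledge of $A$ and $x_{>\mu}$, and set
\begin{equation}
m_\mu=\E[\phi(x)|\F_\mu]\in[-1,1]^M,\qquad m_0=\phi(x).
\end{equation}
The kernels $p_1,\dots,p_{\mu-1}$ determine $m_{\mu-1}$. We then define $p_\mu$ as the stationary law of
\begin{equation}\label{eq:eff}
\dot x_\mu=-x_\mu+h_\mu+\sqrt{2D}\,\xi_\mu,\qquad h_\mu=A_\mu m_{\mu-1},
\end{equation}
with $x_{>\mu}$ frozen. The field $h_\mu$ depends on $x_\mu$, both directly and through the faster layers.

\begin{proposition}\label{prop:sep}
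Fix $A$ and the layers, and let all ratios $\tau_{\mu+1}/\tau_\mu\to\infty$. The stationary law of Eq.~\eqref{eq:model} converges to $p$ in total variation, and all the entropies $H(x_\mu|x_{>\nu})$ with $\mu\le\nu\le N$ converge.
\end{proposition}

The proof is in Appendix~\ref{app:sep}. From now on $x$ has law $p$. The construction has a \emph{triangular property}: $m_{\mu-1}$ is a function of $x_{\ge\mu}$ and of the rows $A_1,\dots,A_{\mu-1}$ only.

\section{Results}
\subsection{Construction of the solution}
\noindent Let $K(V,c)=\E\,\phi(z_1)\phi(z_2)$ for centered Gaussian variables with common variance $V$ and covariance $c$. Define
\begin{gather*}
\kappa(c)=K(D+c,D+c),\qquad k(v,c)=\partial_cK(D+v,c),\\
\Delta(c)=\kappa(c)-K(D+c,c).
\end{gather*}
For $b\ge0$, consider the linear Volterra equation
\begin{equation}\label{eq:volterra}
\Delta(c)g_b(c)+\int_c^bk(v,c)g_b(v)\,dv=1,\qquad 0\le c\le b.
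\end{equation}

\begin{lemma}\label{lem:volterra}
Equation~\eqref{eq:volterra} has a unique solution, which is positive. Exactly one value of $b$ satisfies $\int_0^bg_b=\sigma^2$.
\end{lemma}

For this $b$, we define a decreasing function $v$ on $[0,1]$ by
\begin{equation}\label{eq:v}
\int_{v(s)}^bg_b(c)\,dc=\sigma^2s,
\end{equation}
so that $v(0)=b$ and $v(1)=0$. It will be the variance of the input to a node of rank $s$, once the faster fluctuations are averaged out. In Appendix~\ref{app:mf} we prove the lemma and show that
\begin{align}\label{eq:mf}
v(t)={}&\sigma^2\int_t^1\kappa(v(s))\,ds\nonumber\\
&+\sigma^2\int_0^tK\big(D+v(s),v(t)\big)\,ds.
\end{align}

Equation~\eqref{eq:volterra} can also be written as
\begin{equation}\label{eq:ode}
\begin{gathered}
-v'(t)=\frac{\sigma^2\Delta(v(t))}{1-\Gamma(t)},\\
\Gamma(t)=\sigma^2\int_0^tk\big(v(s),v(t)\big)\,ds<1.
\end{gathered}
\end{equation}
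This is a quantitative form of the principles of Ref.~\cite{NB1}. The numerator is the signal that the layer of rank $t$ sends to faster nodes through feedback interactions. The factor $1/(1-\Gamma)$ sums its relays along paths through the faster layers.

The microscopic counterpart of $\Gamma$ is
\begin{equation}\label{eq:may}
G_\nu=\frac{\sigma^2}{M}\sum_{i\in\text{layers}\le\nu}\E[\phi'(x_i)|\F_\nu]^2 .
\end{equation}
This is May's parameter \cite{May} for the Jacobian of the layers $\le\nu$, averaged over their own fluctuations. Its marginal value is one.

\subsection{Information propagation across layers}
\noindent For $0\le s\le t\le1$, let
\begin{equation}\label{eq:kernel}
\iota(s,t)=\frac12\ln\frac{D+v(s)}{D+v(s)-v(t)}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix any $\sigma>0$, any $D>0$, and $\phi$ as above. Under the separated law \eqref{eq:fact}, the following limits hold as $\varepsilon\to0$, uniformly in $\nu$ and in the layer sizes.

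(a) Both $\sigma^2|m_\nu|^2/M-v(s_\nu)$ and $G_\nu-\Gamma(s_\nu)$ tend to zero in $L^1$.

(b) The information between the layers satisfies
\begin{align*}
\frac1M\sum_{\mu\le\nu}\E\big|I_{\mu,>\nu}-M_\mu\,\iota(s_\mu,s_\nu)\big|&\to0,\\
\frac1M\sum_{\mu\le N}\E\big|I_{\mu,>\mu}-M_\mu\,\iota(s_\mu,s_\mu)\big|&\to0.
\end{align*}

(c) In $L^1$, $H(x)/M\to\frac12\ln(2\pi eD)$ and
\begin{equation}\label{eq:total}
\frac{I_{\rm tot}}{M}\to\bar\iota=\frac12\int_0^1\ln\Big(1+\frac{v(s)}{D}\Big)ds.
\end{equation}
\end{theorem}

Thus information per node is self-averaging, and it depends on the timescales only through their order. To leading order, the joint entropy is that of uncoupled nodes, however strong the coupling. All the entropy that interactions add to the individual layers is shared information.

The proof has four steps. Each layer is nearly Gaussian given the slower ones (Appendix~\ref{app:layer}). The triangular property then gives a law of large numbers for replicas of the state, in terms of their random overlaps (Appendix~\ref{app:rows}). This law and the martingale property of $m_\mu$ force the overlaps to be deterministic (Appendix~\ref{app:overlap}). Finally, replicas that are made to agree on a thin band of layers give the entropy of that band (Appendix~\ref{app:entropy}).

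\subsection{Information at and beyond the edge of stability}
\noindent We now follow the solution through $\sigma=1$. The limits below are taken after that of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:edge}
In (a)--(c), $\sigma$ is fixed and $D\to0$.

(a) If $\sigma<1$, then $\Gamma(s)\to\sigma^2s$ and
\begin{equation*}
\bar\iota\to\frac12\int_0^1\ln\Big(1+\ln\frac{1-\sigma^2s}{1-\sigma^2}\Big)ds.
\end{equation*}

(b) If $\sigma=1$, then $\bar\iota=\frac12\ln\ln(1/D)+o(1)$.

(c) If $\sigma>1$, then $\bar\iota=\frac12\ln(1/D)+O(1)$. Moreover, uniformly in $s$,
\begin{equation}\label{eq:marginal}
\Gamma(s)=\min(s/s_c,1)+O(\sqrt D),
\end{equation}
where $s_c=1/[\sigma^2k(b,b)]$ satisfies $\limsup_{D\to0}s_c<1$.

(d) If instead $D$ is fixed and $\sigma\to\infty$, then $v(s)/\sigma^2\to\sqrt{1-s^2}$. Hence, for $s<t$,
\begin{equation}
\iota(s,t)\to-\frac12\ln\Bigg(1-\sqrt{\frac{1-t^2}{1-s^2}}\,\Bigg).
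\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:edge}. For linear interactions, May's parameter would be $\sigma^2s$, and it would exceed one at rank $1/\sigma^2$. Equation~\eqref{eq:marginal} shows that in the nonlinear network it rises to one and remains there for all slower layers. The fluctuations of the fast layers saturate the activation just enough to keep the slower ones marginal. Arbitrarily weak noise then produces activity of order one, and the information diverges. The limit in (d) depends on neither $\phi$ nor $D$.

\section{Discussions}
\noindent We have determined how information propagates across many separated timescales in a nonlinear random recurrent network, at any coupling strength. At weak noise, the growth of information near instability found in Gaussian processes \cite{NB1} continues into a phase in which information diverges and a finite fraction of the hierarchy is marginal.

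Our results have three main restrictions. The timescales are separated before the network grows, and we do not quantify the separation that is needed. The layers must be thin, so a fixed small number of macroscopic layers is not covered, nor is the information between two macroscopic groups of layers. Marginality refers to the parameter \eqref{eq:may}, and we prove nothing about individual eigenvalues of the Jacobian. Sparse or reciprocal couplings are natural next cases. Reciprocity correlates the rows of $A$, so it requires a new argument.

\appendix

\section{Tools and the timescale separation limit}\label{app:sep}
\noindent We write $\mathcal J(p)=\int|\nabla\ln p|^2p$ for the Fisher information, and use four standard facts.

(T1) For bounded measurable $h$, the diffusion $\dot z=-z+h(z)+\sqrt{2D}\xi$ has a unique stationary law, which is the only probability solution of its stationary Fokker--Planck equation \cite{BKRS}. The same holds with different timescales in different coordinates. Harris' theorem \cite{HM} gives convergence in total variation, uniformly over bounded sets of fields $h$ and initial points. By Girsanov's theorem, the stationary law is therefore continuous in total variation under bounded pointwise convergence of $h$. At stationarity,
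\begin{equation}\label{eq:duhamel}
z(0)=\int_{-\infty}^0e^th(z(t))\,dt+\sqrt D\,\zeta,\qquad\zeta\sim\mathcal N(0,\mathbb I).
\end{equation}

(T2) If a probability law $p$ solves the stationary Fokker--Planck equation with diffusion coefficient $D$ and drift $f\in L^2(p)$, then it has a density with $\mathcal J(p)<\infty$. Moreover, $D\nabla\ln p$ is the orthogonal projection of $f$ onto the closure of gradients in $L^2(p)$ \cite{BR,BKRS}.

(T3) For $z\in\mathbb R^n$ let $[z]=\lfloor z/\eta\rfloor$. The dimension-free logarithmic Sobolev inequality on cubes \cite{BGL} gives
\begin{equation}\label{eq:quant}
0\le H([z])+n\ln\eta-H(z)\le C\eta^2\mathcal J(z).
\end{equation}
For coupled random vectors $j,j'\in\mathbb Z^n$, we have $|H(j)-H(j')|\le H(j-j')\le n\,\psi(\E\|j-j'\|_1/n)$. Here $\psi(u)$ is the largest entropy of an integer variable with mean absolute value at most $u$. It is concave, with $\psi(0^+)=0$.

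(T4) The entropy inequality: $\E_Pf\le\KL(P\|P')+\ln\E_{P'}e^f$.

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
By (T1) and induction, $h_\mu$ is bounded and continuous, and $p_\mu$ is continuous in $x_{>\mu}$ in total variation. Let $p^\tau$ be the stationary law of Eq.~\eqref{eq:model}. Its second moments are bounded uniformly in the timescales, as in Eq.~\eqref{eq:duhamel}.

We show by induction on $\mu$ that $p^\tau(x_\mu|x_{>\mu})$ tends to $p_\mu$ in mean total variation. The marginal $p^\tau(x_{\ge\mu})$ is stationary for the diffusion whose drift is the conditional expectation of the original drift given $x_{\ge\mu}$. By induction, its field on layer $\mu$ is $h_\mu+o(1)$ in $L^2(p^\tau)$.

Run this stationary diffusion for a time $L\tau_\mu$. Compare it with the process in which the slower layers have no drift, and layer $\mu$ follows Eq.~\eqref{eq:eff} with $x_{>\mu}$ frozen at its initial value. By Girsanov's theorem, the relative entropy of the two path laws is $O(L\tau_\mu/\tau_{\mu+1})+L\,o(1)$. In the second process, layer $\mu$ is independent of the slow increments, and it approaches $p_\mu$ as $L\to\infty$. The slow displacement vanishes at fixed $L$, so continuity of $p_\mu$ completes the induction. Hence $p^\tau\to p$.

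Apply (T2) to $p^\tau(x_{\ge\mu})$ after rescaling each $x_\lambda$ by $\sqrt{\tau_\lambda}$. Since layer $\mu$ is the fastest one left, the Fisher information in $x_\mu$ is uniformly bounded. By convexity, so is the mean Fisher information of $x_\mu$ given $x_{>\nu}$. By Eq.~\eqref{eq:quant}, it suffices to prove convergence of $H([x_\mu]|x_{>\nu})$ at fixed $\eta$. This follows from convergence in total variation, the moment bounds, and the last part of (T3).
\end{proof}

\section{Solution of the mean-field equation}\label{app:mf}
\noindent Equation~\eqref{eq:phi} gives
\begin{equation*}
k(v,c)=\iint\cosh(c\omega\omega')\,e^{-\frac{D+v}2(\omega^2+\omega'^2)}\Lambda(d\omega)\Lambda(d\omega').
\end{equation*}
For $0\le c\le v+D$, this lies in $(0,1]$, increases with $c$, and decreases with $v$. Hence $K(D+v,c)=\int_0^ck(v,c')dc'$ decreases with $v$, and
\begin{equation}\label{eq:delta}
Dk(c,c)\le\Delta(c)=\int_c^{c+D}k(c,c')\,dc'\le D.
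\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:volterra}]
Equation~\eqref{eq:volterra} is of the second kind, so it has a unique solution, which is $C^1$ in $(b,c)$. The function $y=\Delta g_b$ satisfies $y(b)=1$ and
\begin{equation}\label{eq:y}
y'(c)=\frac{k(c,c)}{\Delta(c)}\,y(c)-\int_c^b\partial_ck(v,c)\,g_b(v)\,dv.
\end{equation}
While $g_b>0$ on $[c,b]$ we have $y'\le y/D$. Thus $y(c)\ge e^{-(b-c)/D}$ throughout, and $g_b>0$.

Next fix $c$ and a positive nondecreasing $C^1$ function $R$ on $[c,\infty)$. Let $f$ solve the adjoint equation
\begin{equation*}
\Delta(v)f(v)+\int_c^vk(v,c')f(c')\,dc'=R(v).
\end{equation*}
As $k$ decreases with $v$, we get $(\Delta f)'\ge-\Delta f/D$ while $f>0$. So $f>0$ everywhere. Fubini's theorem gives $\int_c^bRg_b=\int_c^bf$, whence
\begin{equation}\label{eq:mono}
\partial_b\int_c^bR(v)g_b(v)\,dv=f(b)>0.
\end{equation}

On $0\le c\le b$, define
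\begin{equation*}
\theta=\int_c^bg_b,\qquad F=c-\int_c^bK(D+v,c)g_b(v)\,dv.
\end{equation*}
Then $\partial_c\theta=-g_b(c)$ and, by Eq.~\eqref{eq:volterra}, $\partial_cF=\kappa(c)g_b(c)$. Also $F=0$ at $c=0$ and $F=b$ at $c=b$. Since $\kappa\le1$, it follows that $b\le F+\theta\le c+\theta$. Together with Eq.~\eqref{eq:mono} for $R=1$, this shows that $\theta$ increases strictly from $0$ to $\infty$ with $b$. The case $c=0$ proves the lemma. The identity $F=\int_0^c\kappa g_b$ is Eq.~\eqref{eq:mf}.
\end{proof}

We also need the solution for the layers below rank $t$ when they receive an arbitrary input from above. For a covariance matrix $C$, let $\mathbf K(C)=\E\,\phi(z)\phi(z)^T$ with $z\sim\mathcal N(0,C)$. This map is Lipschitz, by Gaussian interpolation.

\begin{lemma}\label{lem:field}
There is a map $U(t,\mathbf F)$, for $t\in[0,1]$ and positive semidefinite $2\times2$ matrices $\mathbf F$, with positive semidefinite values and Lipschitz on bounded sets, such that:

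(i) If $\mathbf F'(s)=-\sigma^2\mathbf K(U(s,\mathbf F(s))+D\mathbb I)$ on $[0,t]$, then $U^{12}(s,\mathbf F(s))=\mathbf F^{12}(0)$ on $[0,t]$.

(ii) $U^{aa}=u(t,\mathbf F^{aa})$ for a scalar function $u$. If all entries of $\mathbf F$ are equal, so are those of $U$.

(iii) The solution of $F'=-\sigma^2\kappa(u(s,F))$ with $F(1)=0$ has $u(s,F(s))=v(s)$.
\end{lemma}

\begin{proof}
The Jacobian of $(b,c)\mapsto(\theta,F)$ is
\begin{equation*}
g_b(c)\,\partial_b\int_c^b\big[\kappa(c)-K(D+v,c)\big]g_b(v)\,dv.
\end{equation*}
The bracket is nondecreasing in $v$ and starts at $\Delta(c)>0$. So the Jacobian is positive, by Eq.~\eqref{eq:mono}. At fixed $\theta$, therefore, $F$ increases strictly with $c$. It starts at zero and is unbounded, since $F\ge c-\theta$. The map is thus a bijection onto the closed quadrant, with a locally Lipschitz inverse.

Let $u(t,F)$ be the value of $c$ corresponding to $(\sigma^2t,F)$. The corresponding $b$ defines, through Eq.~\eqref{eq:v}, a decreasing profile on $[0,t]$ that ends at $u(t,F)$ and is Lipschitz in the data. Moving along this profile at fixed $b$ gives $dF/ds=-\sigma^2\kappa(c)$. This proves (iii).

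Let $v_1,v_2$ be the profiles for $\mathbf F^{11},\mathbf F^{22}$, with end values $u_1,u_2$. We define $U^{12}$ as the solution $w$ of
\begin{equation}\label{eq:w}
w=\mathbf F^{12}+\sigma^2\int_0^tK_s(w)\,ds,\qquad|w|\le\sqrt{u_1u_2}.
\end{equation}
Here $K_s(w)=\E\,\phi(z_1)\phi(z_2)$ for variances $D+v_a(s)$ and covariance $w$. Mehler's formula reads
\begin{equation*}
K_s(w)=\sum_j\frac{w^j}{j!}\,\E\phi^{(j)}(z_1)\,\E\phi^{(j)}(z_2).
\end{equation*}
By Cauchy--Schwarz and the definition of $F$, the right side of Eq.~\eqref{eq:w} maps the allowed interval into itself. In the same way, its derivative is at most $\sqrt{(1-y_1)(1-y_2)}$ in modulus, where $y_a=\Delta(u_a)g_{b_a}(u_a)>0$. It is therefore a contraction, uniformly on bounded sets, and $w$ exists and is unique. This gives (ii).

For two sets of data the allowed intervals are nested. Applying the contraction on the larger one shows that $w$ is Lipschitz. Finally, for $s<t$, the same $w$ solves Eq.~\eqref{eq:w} at level $s$ with $\mathbf F^{12}(s)=w-\sigma^2\int_0^sK_{s'}(w)ds'$. This exhibits the unique solution of the differential equation in (i), and proves (i).
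\end{proof}

\section{The conditional law of a layer}\label{app:layer}
\noindent In Appendices~\ref{app:layer}--\ref{app:entropy}, constants $C$ may depend on $\sigma$, $D$, $\phi$ and the number of replicas, and $o(\cdot)$ refers to $\varepsilon\to0$. Let $\mathsf h(V)=\frac12\ln(2\pi eV)$. For $\delta>0$, fix a density $r$ on $\mathbb R$ such that $\ln r$ is Lipschitz, $\KL(\mathcal N(0,D)\|r)\le\delta$, and $r$ is uniformly within $\delta$ of the $\mathcal N(0,D)$ density. A Gaussian with exponential tails attached far out will do.

\begin{lemma}\label{lem:layer}
We have
\begin{gather}
\sum_\mu\E\big[|x_\mu|^2+\mathcal J(p_\mu)\big]\le CM,\label{eq:apriori}\\
\sum_\mu\E\big|H(p_\mu)-M_\mu\mathsf h(D)\big|=o(M),\label{eq:condent}\\
\sum_i\big|\E\ln r(x_i-h_i)+\mathsf h(D)\big|\le\delta M+o(M).\label{eq:resid}
\end{gather}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\sum_\mu\E|h_\mu|^2\le\E|A\phi(x)|^2\le CM$. Equation~\eqref{eq:apriori} follows from Eq.~\eqref{eq:duhamel} and (T2). Since $x_\mu$ is a gradient, (T2) also gives $\E|D\nabla\ln p_\mu+x_\mu|^2\le\E|h_\mu|^2$. By the Gaussian logarithmic Sobolev inequality,
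\begin{equation}\label{eq:budget}
\sum_\mu\E\,\KL\big(p_\mu\|\mathcal N(0,D\mathbb I)\big)\le CM.
\end{equation}

For each $\mu$, draw an additional independent sample $\tilde x_\mu$ from $p_\mu(\cdot|x_{>\mu})$. Let $d_\mu$ be the change in $m_{\mu-1}$ when $x_\mu$ is replaced by $\tilde x_\mu$. Write $d_\mu=|d_\mu|e_\mu$ with $|e_\mu|=1$, taking a fixed $e_\mu$ if $d_\mu=0$. As $m_N,\dots,m_0$ is a martingale,
\begin{equation*}
\sum_\mu\E|d_\mu|^2=2\sum_\mu\E|m_{\mu-1}-m_\mu|^2\le2M.
\end{equation*}
By the triangular property, $e_\mu$ is a function of $x,\tilde x$ and $A_1,\dots,A_{\mu-1}$. If $A$ were independent of $(x,\tilde x)$, then $(M/\sigma^2)\sum_\mu|A_\mu e_\mu|^2$ would be a $\chi^2_M$ variable. The mutual information between $A$ and $(x,\tilde x)$ is at most twice the left side of Eq.~\eqref{eq:budget}. Hence (T4) gives $\sum_\mu\E|A_\mu e_\mu|^2\le C$. With $a_\mu=\E[h_\mu|\F_\mu]$, Cauchy--Schwarz yields
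\begin{equation}\label{eq:small}
\E\|h-a\|_1\le\sum_\mu\sqrt{M_\mu}\,\E|A_\mu d_\mu|\le C\sqrt\varepsilon\,M.
\end{equation}

By Eq.~\eqref{eq:duhamel}, we can couple $x_\mu$ to a vector $y_\mu$ with law $\mathcal N(a_\mu,D\mathbb I)$ given $\F_\mu$, so that $\E\|x-y\|_1\le C\sqrt\varepsilon M$. As $\ln r$ is Lipschitz, this and Eq.~\eqref{eq:small} prove Eq.~\eqref{eq:resid}. The same argument bounds the positive parts in Eq.~\eqref{eq:condent}, because $H(p_\mu)\le-\sum_{i\in\mu}\E[\ln r(x_i-a_i)|\F_\mu]$ and $\delta$ is arbitrary.

For the negative parts, (T3) gives
\begin{equation*}
H(p_\mu)\ge M_\mu\mathsf h(D)-M_\mu\psi(\beta_\mu)-C\eta^2\mathcal J(p_\mu),
\end{equation*}
where $M_\mu\beta_\mu=\E[\|[x_\mu]-[y_\mu]\|_1|\F_\mu]$. At fixed $\eta$ we have $\sum_\mu M_\mu\E\beta_\mu=o(M)$, since a Gaussian variable of variance $D$ is unlikely to lie very near a cell boundary. Use the concavity of $\psi$, and then let $\eta\to0$.
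\end{proof}

\section{Integrating out the couplings}\label{app:rows}
\noindent Fix $n$. \emph{Replicas split at $\nu$} are states $x^1,\dots,x^n$ that agree in the layers $>\nu$, and such that each $(A,x^a)$ has the law of $(A,x)$. Their \emph{cost} $\mathcal C$ is the mean relative entropy of their joint law given $\F_\nu$ with respect to the product of its marginals. Conditionally independent replicas have zero cost. The overlaps are
\begin{equation*}
Q_\mu^{ab}=\sigma^2\,m^a_\mu\cdot m^b_\mu/M.
\end{equation*}
Write $\mathbf x_i=(x_i^1,\dots,x_i^n)$, and $Q(i)=Q_{\mu-1}$ for a node $i$ in layer $\mu$. Let $r_Q$ be the density $r^{\otimes n}*\mathcal N(0,Q)$. For nodes in the shared layers, all densities are understood with a single replica.

\begin{lemma}\label{lem:rows}
Given $\delta>0$, for small $\varepsilon$ there is a discrete random sequence $\hat Q$ with $\|\hat Q_\mu-Q_\mu\|\le\delta$ for all $\mu$, and
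\begin{equation}\label{eq:KL}
\E\,\KL\Big(\mathrm{law}(\mathbf x|\hat Q)\,\Big\|\bigotimes_ir_{\hat Q(i)}\Big)\le\mathcal C+C\delta M.
\end{equation}
\end{lemma}

\begin{proof}
Follow each martingale $m^a_N,\dots,m^a_0$, and record it whenever it has moved by more than $\beta\sqrt M$ from the last recorded value. By orthogonality of increments, this happens at most $\beta^{-2}$ times on average. Let $\hat Q_\mu$ be the overlap matrix of the current recorded vectors, rounded to a finite $\beta$-net of positive semidefinite matrices. Then $\|\hat Q_\mu-Q_\mu\|\le C\beta$ and $H(\hat Q)\le C_\beta\ln M$.

Since $\ln r$ is Lipschitz, $\ln r_Q(\mathbf x_i)$ is continuous in $Q$, uniformly in $\mathbf x_i$. Choose $\beta$ so that $C\beta\le\delta$ and $|\ln r_{Q(i)}-\ln r_{\hat Q(i)}|\le\delta$.

For a \emph{deterministic} sequence $q$, consider the measure
\begin{equation}\label{eq:ref}
\gamma(dA)\prod_i\frac{\prod_ar(x_i^a-h_i^a)}{r_{Q(i)}(\mathbf x_i)}\;r_{q(i)}(\mathbf x_i)\,d\mathbf x_i,
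\end{equation}
where $\gamma$ is the law of $A$. Fix $\mathbf x$ and integrate over $A_N,A_{N-1},\dots,A_1$ in this order. When $A_\mu$ is reached, the triangular property shows that it appears only in the numerators of layer $\mu$. For its nodes, the vectors $(h_i^a)_a$ are independent $\mathcal N(0,Q_{\mu-1})$ variables. Each fraction therefore integrates to one. So Eq.~\eqref{eq:ref} is a probability measure, whose $\mathbf x$-marginal is $\bigotimes_ir_{q(i)}$.

Now draw $q$ from the law of $\hat Q$, and then $(A,\mathbf x)$ from Eq.~\eqref{eq:ref}. The relative entropy of the true law of $(\hat Q,A,\mathbf x)$ with respect to this one is at most
\begin{equation*}
H(\hat Q)-H(\mathbf x|A)-\sum_{i,a}\E\ln r(x_i^a-h_i^a)+\delta M.
\end{equation*}
Here $H(\mathbf x|A)=\sum_\mu n_\mu\E H(p_\mu)-\mathcal C$, with $n_\mu=n$ for $\mu\le\nu$ and $n_\mu=1$ otherwise. By Lemma~\ref{lem:layer}, the bound is at most $\mathcal C+C\delta M$. Discarding $A$ gives Eq.~\eqref{eq:KL}.
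\end{proof}

Let $\Xi_\mu$ be the $n\times n$ identity for $\mu\le\nu$, and the all-ones matrix for $\mu>\nu$. For $i$ in layer $\mu$, let $\langle\cdot\rangle_i$ be the average over $\mathcal N(0,Q_{\mu-1}+D\Xi_\mu)$. Apply Hoeffding's inequality under the product measure in Eq.~\eqref{eq:KL}, use (T4), and let $\delta\to0$. For deterministic functions with $|f_i|\le1$, we obtain
\begin{equation}\label{eq:lln}
\E\Big|\frac1M\sum_i\big(f_i(\mathbf x_i)-\langle f_i\rangle_i\big)\Big|\le C\sqrt{\frac{\mathcal C}{M}}+o(1).
\end{equation}
The error is uniform in the functions, in $\nu$, and in the joint law of the replicas.

\section{The overlaps are deterministic}\label{app:overlap}
\begin{lemma}\label{lem:overlap}
Take two replicas split at $\nu$ with $\mathcal C\le\alpha M$. For every $\mu$, the quantities
\begin{equation*}
Q_\mu^{11}-v(s_\mu)\quad\text{and}\quad Q_\mu^{12}-v\big(\max(s_\mu,s_\nu)\big)
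\end{equation*}
have $L^1$ norm at most $C\sqrt\alpha+o(1)$, uniformly.
\end{lemma}

\begin{proof}
For $s\in[s_{\mu-1},s_\mu)$, put $Q(s)=Q_{\mu-1}$ and $\Xi(s)=\Xi_\mu$. Define
\begin{equation*}
\mathbf F(s)=\sigma^2\int_s^1\mathbf K\big(Q(s')+D\Xi(s')\big)ds'.
\end{equation*}
Both $Q_\mu$ and $\mathbf F(s_\mu)$ are determined by $A$ and by the layers $>\mu$ of the two replicas. Call these data $\mathcal G_\mu$. Let $E_\mu$ be the supremum of $\E\|Q_\mu-U(s_\mu,\mathbf F(s_\mu))\|$ over all $\nu$ and all pairs with cost at most $\alpha M$.

Consider the off-diagonal entry for $\mu\le\nu$. Resample the layers $\le\mu$ of the two replicas independently from the kernels \eqref{eq:fact}. This leaves $\mathcal G_\mu$ unchanged and does not increase the cost. For the new pair,
\begin{equation}\label{eq:mart}
Q_\mu^{12}=\E[Q_0^{12}|\mathcal G_\mu].
\end{equation}
Equation~\eqref{eq:lln} with $f_i=\phi(x_i^1)\phi(x_i^2)$ gives
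\begin{equation}\label{eq:terminal}
\E|Q_0^{12}-\mathbf F^{12}(0)|\le C\sqrt\alpha+o(1).
\end{equation}

Let $\bar{\mathbf F}$ solve the equation in Lemma~\ref{lem:field}(i) on $[0,s_\mu]$, with $\bar{\mathbf F}(s_\mu)=\mathbf F(s_\mu)$. Since $\mathbf K$ and $U$ are Lipschitz, Gronwall's inequality gives
\begin{equation*}
\|\mathbf F(0)-\bar{\mathbf F}(0)\|\le C\int_0^{s_\mu}\|Q(s)-U(s,\mathbf F(s))\|\,ds.
\end{equation*}
Moreover $\bar{\mathbf F}^{12}(0)=U^{12}(s_\mu,\mathbf F(s_\mu))$, which is a function of $\mathcal G_\mu$. With Eqs.~\eqref{eq:mart} and \eqref{eq:terminal}, the off-diagonal error at level $\mu$ is therefore at most
\begin{equation}\label{eq:gronwall}
C\sum_{\lambda<\mu}(s_{\lambda+1}-s_\lambda)E_\lambda+C\sqrt\alpha+o(1).
\end{equation}

For the zero-cost pair split at $\mu$, all entries of $Q_\mu$ are equal, and so are those of $\mathbf F(s_\mu)$. By Lemma~\ref{lem:field}(ii), Eq.~\eqref{eq:gronwall} also bounds its diagonal error. The diagonal involves a single replica, so this bound holds for every pair. It also covers all entries when $\mu>\nu$. Hence $E_\mu$ is bounded by Eq.~\eqref{eq:gronwall}, and the discrete Gronwall inequality gives $\max_\mu E_\mu\le C\sqrt\alpha+o(1)$.

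Up to an error of this size, $\mathbf F$ thus solves the deterministic equation $\mathbf F'=-\sigma^2\mathbf K(U(s,\mathbf F)+D\Xi)$ with $\mathbf F(1)=0$. By Lemma~\ref{lem:field}, its exact solution has $U^{aa}=v(s)$ and $U^{12}=v(\max(s,s_\nu))$. A last use of Gronwall's inequality concludes the proof.
\end{proof}

\section{Entropies and proof of Theorem~\ref{thm:main}}\label{app:entropy}
\noindent The first claim in (a) is Lemma~\ref{lem:overlap} with $\alpha=0$. For the second, take two independent replicas split at $\nu$. Apply Eq.~\eqref{eq:lln} to $\phi'(x_i^1)\phi'(x_i^2)$ in the layers $\le\nu$, use Lemma~\ref{lem:overlap}, and condition on $\F_\nu$.

Let $H_{\mu|\nu}$ be the entropy of the conditional law of $x_\mu$ given $\F_\nu$, and let $\mathsf h_{s,t}=\mathsf h(D+v(s)-v(t))$. We claim that
\begin{equation}\label{eq:goal}
\sum_{\mu\le\nu}\E\big|H_{\mu|\nu}-M_\mu\mathsf h_{s_\mu,s_\nu}\big|=o(M).
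\end{equation}
Parts (b) and (c) follow from this estimate at $\nu$ and at $N$, where $v(1)=0$, together with Eq.~\eqref{eq:condent}. To prove it uniformly in $\nu$, it suffices to consider sequences with $s_\nu\to t$.

\emph{Upper bound.} Choose a node $i$ uniformly at random. Let $s$ be its rank and $\rho_i$ its law given $\F_\nu$. Apply Eq.~\eqref{eq:lln} and Lemma~\ref{lem:overlap} to $n$ independent replicas. On $\{s<t\}$, the pair $(s,\mathbf x_i)$ converges in law, and in the limit
\begin{equation}\label{eq:definetti}
x^a_i=\sqrt{v(t)}\,z+\sqrt{D+v(s)-v(t)}\,z^a
\end{equation}
with independent standard Gaussian variables $z,z^a$. This holds for every $n$, so it identifies all moments of the random measure $\rho_i$. Hence $\rho_i$ converges in law to $\mathcal N(\sqrt{v(t)}z,\,D+v(s)-v(t))$.

Entropy is upper semicontinuous under weak convergence with bounded second moments. Also, $H(\rho_i)\le\mathsf h(\int x^2d\rho_i)$, whose positive part is uniformly integrable by Eq.~\eqref{eq:apriori}. Since $H_{\mu|\nu}\le\sum_{i\in\mu}H(\rho_i)$, the positive parts in Eq.~\eqref{eq:goal} sum to $o(M)$.

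\emph{Lower bound.} It remains to bound $\sum_{\mu\le\nu}\E H_{\mu|\nu}$ from below. By convexity of the Fisher information and Eqs.~\eqref{eq:quant} and \eqref{eq:apriori}, it is enough to show, for each $\eta>0$, that
\begin{equation}\label{eq:lower}
\liminf\frac1M\sum_{\mu\le\nu}H([x_\mu]|\F_\nu)\ge\int_0^t(\mathsf h_{s,t}-\ln\eta)\,ds.
\end{equation}
This is trivial for $t=0$. Otherwise, for small $\alpha>0$, group the layers $\le\nu$ into windows $W$ of between $\alpha M$ and $3\alpha M$ nodes. By subadditivity, the sum in Eq.~\eqref{eq:lower} is at least $\sum_W\mathcal C_W$, where $\mathcal C_W=H([x_W]|\F_\nu)$.

For one window, draw $x^1,x^3,\dots,x^n$ independently given $\F_\nu$. Draw $x^2$ from $p$, conditionally on $\F_\nu$ and on $[x^2_W]=[x^1_W]$. These are replicas split at $\nu$, and their cost is exactly $\mathcal C_W$. The moment bound \eqref{eq:apriori} gives $\mathcal C_W\le C_\eta M\alpha\ln(1/\alpha)$. By Lemma~\ref{lem:overlap}, their overlaps therefore approach those of independent replicas as $\varepsilon\to0$ and then $\alpha\to0$.

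For $i\in W$, let $\pi_i$ be the conditional probability, under $r_{\hat Q(i)}$, that $[x_i^2]=[x_i^1]$ given $x_i^1,x_i^3,\dots,x_i^n$. The product
\begin{equation*}
\prod_{i\in W}\frac{\mathbf 1\{[x_i^2]=[x_i^1]\}}{\pi_i}
\end{equation*}
has mean one under the product measure in Eq.~\eqref{eq:KL}. Under the true law all its indicators equal one. Hence (T4) gives
\begin{equation}
\mathcal C_W+C\delta M\ge\sum_{i\in W}\E\ln(1/\pi_i).
\end{equation}

Sum over the windows, divide by $M$, and let $\varepsilon$, $\delta$, $\alpha$ tend to zero in this order. The replicas other than $x^2$ have zero cost, so they converge as in Eq.~\eqref{eq:definetti}. The function $\pi_i$ converges in probability, locally uniformly, to its counterpart for the Gaussian law \eqref{eq:definetti}. As $n\to\infty$, this counterpart tends to the probability of the cell of $x_i^1$ given $\sqrt{v(t)}z$. Since $\ln(1/\pi_i)\ge0$, Fatou's lemma applies to each limit. The left side of Eq.~\eqref{eq:lower} is thus at least
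\begin{equation*}
\int_0^tH\big([x_i^1]\,\big|\,z\big)\,ds\ge\int_0^t(\mathsf h_{s,t}-\ln\eta)\,ds,
\end{equation*}
by Eq.~\eqref{eq:quant}. This proves Eq.~\eqref{eq:goal} and Theorem~\ref{thm:main}.\qed

\section{Weak noise and strong coupling}\label{app:edge}
\noindent We prove Theorem~\ref{thm:edge}. By Eq.~\eqref{eq:mf}, $b\le\sigma^2$. In (a)--(c), constants do not depend on $D\le1$. On the relevant range, $k$ is Lipschitz and bounded away from zero, and
\begin{equation}\label{eq:kbounds}
1-C(D+v)\le k(v,c)\le1-c_0D
\end{equation}
for some $c_0>0$. The upper bound follows from $0\le\phi'\le1$, which gives $k\le\int e^{-D\omega^2/2}\Lambda(d\omega)$.

(a) Here $\Gamma\le\sigma^2<1$, so Eqs.~\eqref{eq:ode} and \eqref{eq:delta} give $b=O(D)$. Then $k\to1$ and $\Delta/D\to1$ uniformly. Integrating Eq.~\eqref{eq:ode} gives $v(s)/D\to\ln[(1-\sigma^2s)/(1-\sigma^2)]$, uniformly in $s$.

(b) Now $1-\Gamma(s)\ge1-s+c_0Ds$, so $b\le(1+o(1))D\ln(1/D)$. Inserting this in Eq.~\eqref{eq:kbounds} gives $\Delta/D\to1$ and $1-\Gamma(s)\le1-s+CD\ln(1/D)$. Hence $v(s)/D=(1+o(1))\ln(1/D)$, uniformly for $1-s\ge1/\ln(1/D)$. The remaining ranks contribute $o(1)$ to $\bar\iota$.

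(c) If $b\to0$ along a subsequence, then $\Gamma(1)\to\sigma^2>1$, which is impossible. So $b$ is bounded away from zero. For small $D$ we have $\Delta(c)\le2Dk(c,c)$, and Eq.~\eqref{eq:y} gives $y'\ge y/(2D)-C$. Therefore
\begin{equation}\label{eq:layerbound}
y(c)\le e^{-(b-c)/(2D)}+CD.
\end{equation}
In particular, $g_b=y/\Delta\le C$ on $[0,b/2]$. Equation~\eqref{eq:v} then gives $(1-s)/C\le v(s)\le\sigma^2$, which proves the estimate of $\bar\iota$.

If $v(s)\ge b-\sqrt D$, the definition of $\Gamma$ gives $\Gamma(s)=s/s_c+O(\sqrt D)$. If $v(s)\le b-\sqrt D$, then $1-\Gamma(s)=y(v(s))=O(D)$ by Eq.~\eqref{eq:layerbound}. Both estimates hold at the common endpoint, which proves Eq.~\eqref{eq:marginal}.

Since $\kappa$ is nondecreasing, Eq.~\eqref{eq:mf} gives $b\le\sigma^2\kappa(b)$. Every limit point $b_0>0$ of $b$ therefore satisfies
\begin{equation*}
b_0\le\sigma^2\E\,\phi(\sqrt{b_0}z)^2<\sigma^2b_0\,\E\,\phi'(\sqrt{b_0}z)^2.
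\end{equation*}
The last step is the Gaussian Poincar\'e inequality, which is strict because $\phi$ is not linear. Thus $\limsup s_c<1$.

(d) Let $\hat v=v/\sigma^2$. Equation~\eqref{eq:mf} gives $(1-s)\kappa(0)\le\hat v(s)\le1$, and hence $\hat v(0)=\int_0^1\kappa(v)\to1$. By Helly's theorem, we may assume that $\hat v$ converges to a nonincreasing function $\hat v_\infty$. For $c\in(0,1)$, evaluate Eq.~\eqref{eq:mf} at the rank where $\hat v=c$. At large variance, $\phi$ acts as the sign function. So for all but countably many $c$,
\begin{equation*}
c=\int_0^1\frac2\pi\arcsin\min\Big(\frac{c}{\hat v_\infty(s)},1\Big)\,ds.
\end{equation*}
This says that $\hat v_\infty(S)\sin\Theta$ is uniform on $[0,1]$ when $S$ and $\Theta$ are independent and uniform on $[0,1]$ and $[0,\pi/2]$. That property fixes all moments of $\hat v_\infty(S)$, and hence its law. The function $\sqrt{1-s^2}$ has the same property, because each coordinate of a uniform point on the two-sphere is uniform. Monotonicity then gives $\hat v_\infty(s)=\sqrt{1-s^2}$.\qed

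\begin{thebibliography}{99}
\bibitem{NB1} G. Nicoletti and D. M. Busiello, Information propagation in Gaussian processes on multilayer networks, arXiv:2405.01363.
\bibitem{NB2} G. Nicoletti and D. M. Busiello, Information propagation in multilayer systems with higher-order interactions across timescales, Phys. Rev. X \textbf{14}, 021007 (2024).
\bibitem{NB3} G. Nicoletti and D. M. Busiello, Stochastic processes with multiple temporal scales: timescale separation and information, arXiv:2509.04946.
\bibitem{RNB} A. Raiola, G. Nicoletti, and D. M. Busiello, Resolving the backbone of multiscale interactions through mutual information rates, arXiv:2611.12554.
\bibitem{SCS} H. Sompolinsky, A. Crisanti, and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{SGH} J. Schuecker, S. Goedeke, and M. Helias, Optimal sequence memory in driven random networks, Phys. Rev. X \textbf{8}, 041029 (2018).
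\bibitem{BAG} G. Ben Arous and A. Guionnet, Large deviations for Langevin spin glass dynamics, Probab. Theory Relat. Fields \textbf{102}, 455 (1995).
\bibitem{Gabrie} M. Gabri\'e \emph{et al.}, Entropy and mutual information in models of deep neural networks, Adv. Neural Inf. Process. Syst. \textbf{31} (2018).
\bibitem{PS} G. A. Pavliotis and A. M. Stuart, \emph{Multiscale Methods: Averaging and Homogenization} (Springer, 2008).
\bibitem{AMM} D. Alberici, N. Macris, and E. Mingione, On the convergence to the non-equilibrium steady state of a Langevin dynamics with widely separated time scales and different temperatures, Ann. Henri Poincar\'e (2024).
\bibitem{Somp} H. Sompolinsky, Time-dependent order parameters in spin-glasses, Phys. Rev. Lett. \textbf{47}, 935 (1981).
\bibitem{CKM} P. Contucci, J. Kurchan, and E. Mingione, Equilibrium and dynamics of a multi-bath Sherrington--Kirkpatrick model, J. Phys. A \textbf{52}, 324001 (2019).
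\bibitem{Montanari} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{MPY} J. Ma, P. Protter, and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, Probab. Theory Relat. Fields \textbf{98}, 339 (1994).
\bibitem{May} R. M. May, Will a large complex system be stable?, Nature \textbf{238}, 413 (1972).
\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner, and S. V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations} (AMS, 2015), Chaps. 3--5.
\bibitem{HM} M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, Progr. Probab. \textbf{63}, 109 (2011).
\bibitem{BR} V. I. Bogachev and M. R\"ockner, Regularity of invariant measures on finite and infinite dimensional spaces and applications, J. Funct. Anal. \textbf{133}, 168 (1995).
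\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).
\end{thebibliography}

\end{document}
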